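# Boundary Kernels of Order (q, q+2) Are Asymptotically Minimax to Within the Sharp Factor (π/e)⁴

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$th derivative of the log-spectral density of a stationary Gaussian series is estimated at a known discontinuity, with a bound on the $(q+2)$th derivative on one side. In the large sample limit and for every $q$, no estimate has a worst-case mean square error as small as $(e/\pi)^4$ times the error of the Sidorenko–Riedel boundary kernel. The constant is sharp: kernels built from the Butterworth filter approach it as $q\to\infty$. The ratio of boundary to interior error is $4(q+1)^2$ for the optimal polynomial kernels. For the minimax errors, this ratio is asymptotic to $(4q/\pi^2)^4$.

## §1. Introduction

Let $x_1,\dots,x_N$ be a sample from a real, zero-mean, stationary Gaussian series with spectral density $S(f)$, $|f|\le 1/2$. We wish to estimate the $q$th derivative of $\theta=\ln S$ near a known frequency $f_0$, where $S$ may jump. Throughout, $q\ge0$ and $p=q+2$.

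Fix $L,M,H>0$ with $[f_0-H,f_0+H]\subset(0,1/2)$. The *boundary class* consists of the even functions $\theta$ with $|\theta|\le M$ for which $\theta^{(p-1)}$ is Lipschitz with constant $L$ on $(f_0,f_0+H)$. In the *interior class*, the Lipschitz condition holds on $(f_0-H,f_0+H)$. The natural frequency scale is $\ell=(NL^2)^{-1/(2p+1)}$. For $d\ge 0$, let $R_q(d)$ be any limit point, as $N\to\infty$, of

$$
\frac1{L^2\ell^4}\ \inf_{\hat T}\ \sup_\theta\ {\bf E}\big[\hat T-\theta^{(q)}(f_0+d\ell)\big]^2 . \tag{1}
$$

The infimum is over all measurable functions of the data, and the supremum is over the boundary class. At $d=0$ the derivative is the limit from the right. We define $R_q^{\rm int}$ in the same way for the interior class and $d=0$. Our results hold for every choice of limit points. Limits in $q$ are always taken after the limit in $N$.

Sidorenko and Riedel [1,2] smooth the log-multitaper estimate with a polynomial boundary kernel of order $(q,q+2)$. It minimizes the expected asymptotic square error (EASE) among kernels with the same support. At the discontinuity its EASE is $4(q+1)^2$ times that of the interior kernel. Let $E_q$ be this boundary EASE for $|\theta^{(p)}|=L$, in the units of (1). We prove that

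$$
1\le \frac{E_q}{R_q(0)}<\Big(\frac\pi e\Big)^4=1.784\ldots\quad\text{for all }q,
\qquad \lim_{q\to\infty}\frac{E_q}{R_q(0)}=\Big(\frac\pi e\Big)^4 .
$$

We also find the large $q$ profile of the minimax error across the boundary region, and show that $R_q(0)/R_q^{\rm int}\sim(4q/\pi^2)^4$.

Minimax efficiency at an endpoint has been studied in regression. Cheng, Fan and Marron [4] treat classes defined by a Taylor remainder. For classes with a bounded derivative, Gao [5] and Armstrong and Kolesár [6] treat linear estimates at low orders. For $q=0$, their results combined with [7] give a better constant than ours in the white noise model. We know of no earlier bound that holds for every $q$ with the best uniform constant. Related inequalities between derivatives are discussed in §5.

## §2. Error of the smoothed log-multitaper estimate

Let $I=[0,\infty)$ for the boundary class and $I=\mathbb R$ for the interior class. We write $\|\cdot\|$ for the $L^2$ norm. In §§2–3, $q$ is fixed and constants are uniform over the class.

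We use the sinusoidal tapers $\nu^{(k)}_j=\sqrt{2/(N+1)}\,\sin\frac{\pi jk}{N+1}$, $1\le k\le K$. We take $K=\lfloor N^{1/3}\rfloor$, which keeps the leakage across $f_0$ negligible, and put $b=K/N$. Define

$$
Q=\frac1K\sum_k\nu^{(k)}\nu^{(k)T},\qquad (Q_f)_{jk}=Q_{jk}e^{2\pi i(j-k)f},
$$

$$
\hat S(f)=x^TQ_fx,\qquad \hat\theta(f)=\ln\hat S(f)-{\bf E}\ln(\chi^2_{2K}/2K).
$$

Then ${\bf E}\hat S(f)=\int w(v)S(f+v)\,dv$, where the spectral window $w$ is a probability density on $[-1/2,1/2]$. We need three elementary facts (compare [1,3]):

$$
\int_{-1/2}^{1/2} Q_f\,df={\rm diag}(Q_{jj})\le\frac2N,\qquad
\sum_jQ_{jj}^2=\frac{1+1/(2K)}{N+1},\qquad \int v^2w(v)\,dv\le Cb^2. \tag{2}
$$

The next lemma establishes the variance formula of [1] as a uniform upper bound, including at a discontinuity.

**Lemma 1.** *Let $\kappa$ be bounded with compact support in $I$, and let $\kappa_\ell(f)=\ell^{-1}\kappa((f-f_0)/\ell)$. Uniformly over the class,*

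$$
N\ell\ {\bf E}\Big[\int\kappa_\ell\,(\hat\theta-\theta)\,df\Big]^2\le\|\kappa\|^2+o(1).
$$

*Proof.* Let $f$ lie in the support of $\kappa_\ell$. Put $S_0=S(f_0+)$ and $\delta(f)=\min(1,b/|f-f_0|)$.

*The mean.* Consider the $2K$ vectors with entries $\sqrt2\,\nu_j^{(k)}\cos2\pi jf$ and $\sqrt2\,\nu_j^{(k)}\sin2\pi jf$. Summing geometric series shows that their Gram matrix differs from the identity by $O(1/N)$ in each entry, and so by $O(b)$ in operator norm. The covariance matrix $\Sigma$ of $x$ has eigenvalues in $[e^{-M},e^M]$. Hence $\hat S(f)$ lies between two constant multiples of a $\chi^2_{2K}/2K$ variable. Each of its positive and negative moments is therefore bounded for large $N$.

Generate $x$ by passing unit white noise through a filter with transfer function $\sqrt S$. Let $\hat S_*$ be the multitaper estimate computed from that noise. Then $\hat S_*(f)=(1+O(b))\chi^2_{2K}/2K$. Since $\hat S(f)^{1/2}$ is a seminorm of the data,

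$$
{\bf E}\Big[\hat S(f)^{1/2}-\big(S(f)\hat S_*(f)\big)^{1/2}\Big]^2
\le\int w(v)\Big[\sqrt{S(f+v)}-\sqrt{S(f)}\Big]^2dv\le C\delta(f)^2. \tag{3}
$$

For the last step, note that $\theta'$ is uniformly bounded on the interval of smoothness. The second bracket is thus at most $C\min(1,|v|/|f-f_0|)$ in absolute value, and (2) applies.

By (3), the negative moments and Cauchy–Schwarz, ${\bf E}\hat\theta(f)=\theta(f)+O(\delta(f))$. Smoothing gives an error $O(b\ell^{-1}\ln N)$. This is $o((N\ell)^{-1/2})$ because $N\ell\ge cN^{4/5}$.

*The nonlinear part of the variance.* Let $F=\int\kappa_\ell(\ln\hat S-\hat S/S_0)\,df$. For a real unit vector $u$, we have $|u^TQ_fx|^2\le (u^TQ_fu)\,\hat S(f)$. So (2) gives

$$
|\nabla F|^2\le\frac8N\int\kappa_\ell^2\,\big(\hat S^{-1}-S_0^{-1}\big)^2\hat S\,df .
$$

By (3) and the moment bounds, the expectation of $(\hat S^{-1}-S_0^{-1})^2\hat S$ is $O(\delta(f)+\ell+K^{-1/2})$. The Gaussian Poincaré inequality now gives ${\bf Var}\,F\le e^M{\bf E}|\nabla F|^2=o(1/(N\ell))$.

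*The linear part.* We have $\int\kappa_\ell\hat S\,df=x^TAx$ with $A={\rm Re}\int\kappa_\ell Q_f\,df$. Its variance is at most $2\|\Sigma A\|_{HS}^2$, in the Hilbert–Schmidt norm.

Let $D$ be the Toeplitz matrix of $S-S_0$, and let $T_\pm=\int(\kappa_\ell)_\pm Q_f\,df$. By (2), $0\le T_\pm\le C/(N\ell)$. Also

$$
{\rm tr}(D^2Q_f)\le\int w(v)[S(f+v)-S_0]^2dv\le C(\delta(f)^2+\ell^2).
$$

Thus $\|DT_\pm\|_{HS}^2\le C(N\ell)^{-1}{\rm tr}(D^2T_\pm)=o(1/(N\ell))$, and we may replace $\Sigma A$ by $S_0A$.

Finally, $Q_{jk}^2\le(Q_{jj}^2+Q_{kk}^2)/2$, and the even part of $\kappa_\ell$ has square norm $\|\kappa_\ell\|^2/2$. Parseval's identity and (2) give

$$
2\|A\|_{HS}^2\le\|\kappa_\ell\|^2\sum_jQ_{jj}^2=(1+o(1))\|\kappa\|^2/(N\ell).\qquad∎
$$

It is convenient to specify a kernel through its bias. We call a real function $\Pi\in L^1(I)$ a *Peano kernel at $d$* if:

- $Y(t)=(t-d)_+-\Pi(t)$ has a locally Lipschitz $(p-1)$th derivative;
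- $Y(t)=O(t^p)$ as $t\to0$, when $I=[0,\infty)$;
- $\Pi,\dots,\Pi^{(p)}$ are square integrable outside a compact set.

The associated smoothing kernel is $\kappa=(-1)^pY^{(p)}$.

**Lemma 2.** *Every Peano kernel at $d$ gives $R_q(d)\le\|\Pi\|_1^2+\|\kappa\|^2$. For $I=\mathbb R$ and $d=0$, the same bound holds for $R_q^{\rm int}$. Smoothing $\hat\theta$ with compactly supported kernels meets these bounds to within any $\epsilon>0$.*

*Proof.* Suppose first that $\Pi$ has compact support. Integration by parts gives

$$
u^{(q)}(d)=\int_I\kappa u+\int_I\Pi u^{(p)} \tag{4}
$$

whenever $u^{(p-1)}$ is locally Lipschitz. Apply this to $u(t)=\theta(f_0+\ell t)$. The estimate $\ell^{-q}\int\kappa_\ell\hat\theta\,df$ then has smoothing bias at most $L\ell^2\|\Pi\|_1$. By Lemma 1 and its proof, the remaining bias is $o(\ell^2)$ and the variance is at most $L^2\ell^4(\|\kappa\|^2+o(1))$.

In general, replace $\Pi(t)$ by $\Pi(t)\chi(t/T)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near zero. This does not increase $\|\Pi\|_1$. By Leibniz's rule, the associated kernels converge to $\kappa$ in $L^2$ as $T\to\infty$. ∎

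## §3. A lower bound for arbitrary estimates

We use a two-point form of the hardest subfamily argument of [7,8].

**Lemma 3.** *Let $\varphi$ be bounded on $I$, with $\varphi^{(p-1)}$ Lipschitz with constant one and $\sigma=\|\varphi\|^2<\infty$. Then*

$$
R_q(d)\ge\varphi^{(q)}(d)^2\,\frac{e^{-\sigma/2}}{\sqrt{1+\sigma}}\ge\varphi^{(q)}(d)^2e^{-\sigma}.
$$

*For $I=\mathbb R$ and $d=0$, the same bound holds for $R_q^{\rm int}$.*

*Proof.* Let $\theta_\pm(f)=\pm L\ell^p\varphi((f-f_0)/\ell)$ on the interval of smoothness. Set $\theta_\pm=0$ elsewhere in $[0,1/2]$ and extend evenly. For large $N$ both functions belong to the class. The values to be estimated are $\pm L\ell^2\varphi^{(q)}(d)$.

Let $\Sigma_\pm$ be the covariance matrices, and let $1+\lambda_j$ be the eigenvalues of $\Sigma_-^{-1}\Sigma_+$. Then $\max|\lambda_j|\to0$ and

$$
\sum_j\lambda_j^2\le(1+o(1))\,N\int_{-1/2}^{1/2}(e^{\theta_+}-e^{\theta_-})^2df\le8\sigma+o(1).
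$$

Pass to a subsequence on which the sum tends to $8s$, with $s\le\sigma$. Under $\theta_+$, the log-likelihood ratio is $\Lambda=\frac12\sum[\lambda_jZ_j^2-\ln(1+\lambda_j)]$, with independent standard normal $Z_j$. It converges in law to a normal variable with mean $2s$ and variance $4s$.

Give the two spectra equal prior probabilities. The Bayes risk, in the units of (1), is $\varphi^{(q)}(d)^2\,{\bf E}_+[2/(1+e^\Lambda)]$. The expectation tends to $e^{-s/2}\,{\bf E}\,{\rm sech}(\sqrt s\,Z_1)$. Since $\cosh t\le e^{t^2/2}$, this is at least $e^{-s/2}(1+s)^{-1/2}$, which decreases in $s$. ∎

The dilation

$$
\varphi_\lambda(t)=\lambda^p\varphi(t/\lambda) \tag{5}
$$

preserves the Lipschitz condition. It multiplies $\sigma$ by $\lambda^{2p+1}$, and $\varphi_\lambda^{(q)}(d)=\lambda^2\varphi^{(q)}(d/\lambda)$.

## §4. Step response of the Butterworth filter

One filter supplies both the test function for Lemma 3 and the kernel for Lemma 2. The Butterworth polynomial [9] of degree $p\ge2$ is

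$$
B(z)=\prod_{j=1}^p(z-z_j),\qquad z_j=ie^{i(2j-1)\pi/(2p)} .
$$

Its roots lie in the left half-plane, $B(0)=1$, and $B(z)B(-z)=1+(-1)^pz^{2p}$. The delay at zero frequency is

$$
\tau=B'(0)=\frac1{\sin(\pi/(2p))}\sim\frac{2p}\pi .
$$

The step response $y(t)$, $t\ge0$, has Laplace transform $1/(zB(z))$. Thus $y(t)=O(t^p)$ at zero, and $g=1-y$ is a combination of the decaying exponentials $e^{z_jt}$.

The product formula for $B(z)B(-z)$ gives $1/B(z)=1-\tau z+\tau^2z^2/2+O(z^3)$. This expansion and Parseval's identity yield

$$
\int_0^\infty g=\tau,\qquad\int_0^\infty tg=\frac{\tau^2}2,\qquad
\|y^{(k+1)}\|^2=\frac1{2p\sin\frac{(2k+1)\pi}{2p}}\le\frac12\quad(0\le k<p). \tag{6}
$$

Our test function is $\varphi=(-1)^py^{(p)}$. Since $z_j^{2p}=-(-1)^p$,

$$
\varphi^{(p)}=g,\qquad\varphi^{(q)}(d)=\int_d^\infty(t-d)g(t)\,dt,\qquad\|\varphi\|^2=\frac\tau{2p}. \tag{7}
$$

To use $\varphi$ without losing a constant, we need $|g|\le1$ at every order.

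**Lemma 4.** *For all $p\ge2$ and $t\ge0$, we have $0\le y(t)\le2$.*

*Proof.* For a filter with denominator $z^2+cz+1$, $c>0$, the quantity $(1-y)^2+y'^2$ decreases from one. This covers $p=2$. For $p=3$, $B(z)=(z+1)(z^2+z+1)$, and convolution with $e^{-t}$ preserves the bounds. Assume from now on that $p\ge4$.

*Step 1: the phase.* Let $\beta(\omega)=\arg B(i\omega)$, with $\beta(0)=0$. Expanding ${\rm Re}\sum_j(i\omega-z_j)^{-1}$ for $|\omega|<1$ gives

$$
\beta'(\omega)=\Gamma(\omega^2),\qquad\Gamma(v)=\sum_{k\ge0}c_kv^k,\qquad c_k=\frac1{\sin\frac{(2k+1)\pi}{2p}} .
$$

Here $c_0=c_{p-1}=\tau$, $c_k>0$ for $k<p$, $c_{k+p}=-c_k$, and $|c_k|\le\tau$. Hence

$$
\beta'(\omega)\ge\tau\,\frac{1+\omega^{2p-2}}{1+\omega^{2p}}>\tau\qquad(0<\omega<1). \tag{8}
$$

For $0<v\le1/4$ and $k\ge p-1$, consecutive terms $k(k-1)v^{k-2}$ have ratio at most $1/2$. So in $\Gamma''$ the term $k=p-1$ dominates the sum of all later terms. Therefore $\Gamma$ is convex and strictly increasing on $[0,1/4]$. On $(0,1/2]$, it follows that $\beta'$ is convex and strictly increasing, and that $(\beta'-\tau)/\omega^2$ is nondecreasing.

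*Step 2: the range $t\ge\tau$.* By continuity we may take $a=t-\tau>0$. Put $\psi(\omega)=t\omega-\beta(\omega)$. Fourier inversion gives

$$
y(t)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\psi(\omega)}{\omega\sqrt{1+\omega^{2p}}}\,d\omega . \tag{9}
$$

On $[0,1/2]$, $\psi'$ is concave and strictly decreasing, with $\psi'(0)=a$. Step 1 also gives $\beta-\tau\omega\le\omega(\beta'-\tau)/3$, so that $\omega\psi'\le3\psi$.

We bound $J=\int_0^\Omega\omega^{-1}\sin\psi\,d\omega$ for $0<\Omega\le1/2$. Let $\psi$ attain its maximum $m>0$ on $[0,\Omega]$ at $\mu$. On each side of $\mu$ we use $\psi$ as the variable of integration.

On $(0,\mu)$, the function $\rho=\psi/\omega=\int_0^1\psi'(\omega v)\,dv$ is positive, decreasing and concave. We have

$$
\frac{d\omega}\omega=\frac{d\psi}\psi+W_1\,d\psi,\qquad W_1=\frac{-\rho'}{\rho\,\psi'} .
$$

Thus $W_1$ is nonnegative and nondecreasing in $\psi$. Its integral is $\ln(a/\rho(\mu))\le\ln2$, because concavity gives $\rho(\mu)\ge(a+\psi'(\mu))/2\ge a/2$.

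If $\mu<\Omega$, then on $(\mu,\Omega)$ we have $d\omega/\omega=W_2\,|d\psi|$, where $W_2=1/(\omega|\psi'|)$ is also nondecreasing in $\psi$. If $2\mu\le\Omega$, concavity of $\psi'$ gives $\psi(2\mu)\le2\mu\psi'(\mu)=0$. In every case, then, the integral of $W_2$ over $\psi\ge0$ is at most $\ln2$. Where $\psi<0$, we have $W_2\le1/(3|\psi|)$.

Extend $W_1$ and $W_2$ by zero to $(-\infty,m)$. Their sum $W$ is nondecreasing. With ${\rm Si}(m)=\int_0^mv^{-1}\sin v\,dv$,

$$
J={\rm Si}(m)+\int_{m-\pi}^mW^*(v)\sin v\,dv,\qquad W^*(v)=\sum_{k\ge0}(-1)^kW(v-k\pi),
$$

and $0\le W^*\le W$.

The part of this integral with $v<0$ lies in $[-{\rm Si}(\pi)/3,\,0]$. The part with $v\ge0$ is at most $2\ln2$ in absolute value, and it is nonnegative if $m\le\pi$. If $m>\pi$, then ${\rm Si}(m)\ge{\rm Si}(2\pi)>1.41>2\ln2$. Since $0\le{\rm Si}(m)\le{\rm Si}(\pi)<1.852$, we obtain

$$
-0.62\le J\le3.24 .
$$

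By the second mean value theorem, the same bounds hold for the part of the integral in (9) over $[0,1/2]$. The rest is at most $p^{-1}{\rm arsinh}(2^p)<0.87$ in absolute value. The whole integral therefore lies in $[-1.49,\,4.11]\subset[-\pi/2,\,3\pi/2]$. This proves $0\le y(t)\le2$.

*Step 3: the range $0<t\le\tau$.* It suffices to show $y'(t)>0$, for then $0\le y(t)\le y(\tau)\le2$. We integrate along a curve of constant phase. Write $z=\xi+i\eta$, and let $\Phi(z)=\sum_j\arg(z-z_j)$, with principal values, on

$$
\mathcal D=\{\xi\ge0,\ \eta>0\}\cup\{\eta\ge1\}.
$$

We claim that $\partial_\xi\Phi={\rm Im}(B'/B)<0$ on $\mathcal D$. For $\eta\ge1$ this holds term by term. In the first quadrant, ${\rm Im}(B'/B)$ is harmonic and vanishes on the real axis and at infinity. On the imaginary axis it equals $-\partial_\eta\ln|B(i\eta)|<0$. The maximum principle proves the claim.

For $0<\eta\le1$, (8) gives $\Phi(i\eta)>t\eta$, while $\Phi\to0$ as $\xi\to\infty$. For $\eta\ge1$, $\Phi$ decreases from $p\pi$ to zero as $\xi$ runs over the real line. So the equation $\Phi(\xi+i\eta)=t\eta$ defines a smooth graph $\xi(\eta)$ in $\mathcal D$, for $0<\eta<p\pi/t$. At the upper end, $\xi\to-\infty$. For $\eta\le1$ we have $0<\xi\le p/t$, since $\Phi\le p\eta/\xi$.

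Truncate the graph at both ends and join it to its mirror image by two vertical segments. The resulting contour winds once around each $z_j$. The integrals of $e^{tz}/B(z)$ over the segments vanish as the truncation is removed. On the graph this integrand is real and positive. Hence

$$
y'(t)=\frac1{2\pi i}\oint\frac{e^{tz}}{B(z)}\,dz
=\frac1\pi\int_0^{p\pi/t}\frac{e^{t\xi(\eta)}}{|B(\xi(\eta)+i\eta)|}\,d\eta>0.\qquad∎
$$

For large $p$, the step response is close to a pure delay.

**Lemma 5.** *Let $g_p(u)=g(\tau u)$. As $p\to\infty$,*

$$
\int_0^\infty(1+u)\,\big|g_p(u)-1_{[0,1]}(u)\big|\,du\to0 .
$$

*Proof.* Extend $g_p$ by zero. Its Fourier transform is $\hat g_p(\omega)=(1-U(\omega))/(i\omega)$, where $U(\omega)=1/B(i\omega/\tau)$ and $|U|\le1$. For $1\le k\le3$,

$$
|(\ln U)^{(k)}(\omega)|\le2\tau^{-k}\sum_j|i\omega/\tau-z_j|^{-k}.
$$

The right side is $O(p^{1-k})$ for $|\omega|\le\tau/2$. It is $O(\ln p)$ everywhere, because $|i\omega/\tau-z_j|\ge\sin\frac{(2j-1)\pi}{2p}$.

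Since $(\ln U)'(0)=-i$, we have $U(\omega)\to e^{-i\omega}$. Also $|\hat g_p|\le C/(1+|\omega|)$. Dominated convergence gives $g_p\to1_{[0,1]}$ in $L^2$.

Likewise, $|\hat g_p''|\le C/(1+|\omega|)$ for $|\omega|\le\tau/2$, and $|\hat g_p''|\le C(\ln p)^2/|\omega|$ beyond. Thus $\int u^4g_p^2\le C$, and $\int_T^\infty u|g_p|\,du\le CT^{-1/2}$ uniformly in $p$. Together with the $L^2$ convergence, this proves the lemma. ∎

## §5. Efficiency of boundary kernels

We first put the kernels of [1] in our units. When $|\theta^{(p)}|=L$, the optimal interior halfwidth of [1, Eq. (9)] is $h_q\ell$ to leading order, where

$$
h_q^{\,2q+5}=(2q+1)!!\,(2q+5)!!,\qquad h_q\sim2q/e .
$$

The boundary region consists of the points $d=\alpha h_q$, $0\le\alpha\le1$, and $\alpha=1$ is the touch point. The kernel is supported on $[0,2h_q]$ and equals

$$
\frac{(2q+1)!!}{2h_q^{q+1}}\Big[P_q-(2q+3)(1-\alpha)P_{q+1}+cP_{q+2}\Big]\Big(\frac t{h_q}-1\Big),
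\qquad c=(2q+3)(1-\alpha)^2-1,
$$

where the $P_j$ are Legendre polynomials. Rodrigues' formula gives the bias $-ch_q^2/(4q+10)$, and orthogonality gives the variance. The EASE is

$$
E_q(\alpha)=h_q^4\left[\frac{c^2}{(4q+10)^2}+\frac{\frac1{2q+1}+c+1+\frac{c^2}{2q+5}}{2(2q+3)(2q+5)}\right]
=\frac{h_q^4}4\Big[(1-\alpha)^4+O(1/q)\Big]. \tag{10}
$$

In particular,

$$
E_q=E_q(0)=\frac{(q+1)^2\,h_q^4}{(2q+1)(2q+5)}=4(q+1)^2E_q(1). \tag{11}
$$

**Theorem 1.** *For the boundary class and every $q\ge0$,*

$$
(e/\pi)^4E_q<R_q(0)\le E_q .
$$

*Proof.* For $\alpha=0$ the kernel vanishes at $2h_q$. On $[0,2h_q]$, its Peano kernel is therefore a polynomial of degree $2p$ with a zero of order $p+1$ at $2h_q$. It equals $t+O(t^p)$ at zero. These conditions force

$$
\Pi(t)=t(1-v)^{p+1}\sum_{j=0}^q\binom{p+j}jv^j\ge0,\qquad v=\frac t{2h_q}.
$$

So $\|\Pi\|_1$ is the absolute bias used in (10), and Lemma 2 gives $R_q(0)\le E_q$.

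For the lower bound, put $n=2p+1=2q+5$. By Lemma 4, we may apply Lemma 3 to any dilation (5) of the function (7). Using (6), we obtain for every $\sigma>0$

$$
R_q(0)\ge\frac{\tau^4}4\Big(\frac{2p\sigma}\tau\Big)^{4/n}\frac{e^{-\sigma/2}}{\sqrt{1+\sigma}} . \tag{12}
$$

For $q=0$ and $q=1$, take $\sigma=1$. Then

$$
R_0(0)\ge\frac{2^{6/5}}{\sqrt{2e}}>0.985,\qquad
\Big(\frac e\pi\Big)^4E_0=\Big(\frac e\pi\Big)^4\frac{15^{4/5}}5<0.979,
$$

$$
R_1(0)\ge\frac{4\cdot3^{4/7}}{\sqrt{2e}}>3.2,\qquad
\Big(\frac e\pi\Big)^4E_1=\Big(\frac e\pi\Big)^4\frac{4\cdot315^{4/7}}{21}<2.9 .
$$

For $q\ge2$ we have $n\ge9$. Take $\sigma=4/n$, and bound the last factor of (12) below by $e^{-\sigma}$. We use $\sin v\le ve^{-v^2/6}$ at $v=\pi/(n-1)$, and $(1-1/n)^n\ge\exp(-1-\frac1{2(n-1)})$. These give

$$
\big(4R_q(0)\big)^{n/4}\ge\frac{4(n-1)}{en}\,\tau^{n-1}\ge\frac{4\pi}{e^2n}\Big(\frac n\pi\Big)^ne^{1/n}. \tag{13}
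$$

On the other side, $h_q^n=(n!!)^2/(n(n-2))$, and Stirling's inequality gives $(n!!)^2\le2n(n/e)^ne^{1/(3n)}$. From $\ln(u/v)\ge2(u-v)/(u+v)$ for $u\ge v>0$, we get

$$
\frac n4\ln\frac{n(n-4)}{(n-3)^2}\ge\frac12\cdot\frac{2n^2-9n}{2n^2-10n+9}\ge\frac12 .
$$

Thus (11) yields

$$
(4E_q)^{n/4}\le\frac2{n-2}\Big(\frac ne\Big)^ne^{1/(3n)-1/2}. \tag{14}
$$

Dividing (13) by (14),

$$
\Big(\frac{R_q(0)}{E_q}\Big)^{n/4}\ge2\pi e^{-3/2}\,\frac{n-2}n\Big(\frac e\pi\Big)^n>\Big(\frac e\pi\Big)^n,
$$

since $\frac79\cdot2\pi e^{-3/2}>1.09$. ∎

The next theorem shows that the constant cannot be improved. It also covers the rest of the boundary region.

**Theorem 2.** *For the boundary class and each fixed $\alpha\ge0$,*

$$
\lim_{q\to\infty}\frac{R_q(\alpha h_q)}{h_q^4}=\frac14\Big(\frac e\pi-\alpha\Big)_+^4 .
$$

*The limit is attained by smoothing the log-multitaper estimate with compactly supported kernels. In particular, $R_q(0)\sim4q^4/\pi^4$ and $E_q/R_q(0)\to(\pi/e)^4$.*

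*Proof.* Put $d=\alpha h_q$. Then $\tau/h_q\to e/\pi$ and $d/\tau\to\zeta=\pi\alpha/e$.

For the lower bound, dilate (7) with $\lambda^{2p+1}=1/p$. Then $\lambda\to1$ and $\|\varphi_\lambda\|\to0$. By Lemma 5, $\varphi_\lambda^{(q)}(d)/\tau^2\to(1-\zeta)_+^2/2$. Lemmas 3 and 4 give the bound.

For the upper bound, suppose first that $d\le\tau$. Take $Y(t)=\int_0^ty+(\tau-d)y(t)$, which is $O(t^p)$ at zero. By (6), the smoothing kernel and its Peano kernel are

$$
\kappa=(-1)^p\big[y^{(p-1)}+(\tau-d)y^{(p)}\big],\qquad
\Pi(t)=(d-t)_++(\tau-d)g(t)-\int_t^\infty g . \tag{15}
$$

Both decay exponentially, with all their derivatives. By (6), $\|\kappa\|\le1+\tau=o(\tau^2)$. By Lemma 5, $\Pi(\tau u)/\tau$ converges in $L^1$ to

$$
(\zeta-u)_++(1-\zeta)1_{[0,1]}(u)-(1-u)_+=(u-\zeta)\,1_{[\zeta,1]}(u).
$$

Hence $\|\Pi\|_1/\tau^2\to(1-\zeta)^2/2$, and Lemma 2 gives the bound.

If $d>\tau$, take (15) for the point $\tau$, translate it to the right by $d-\tau$, and extend it by zero. The resulting error is $o(\tau^4)$. ∎

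By (10), the possible gain $E_q(\alpha)/R_q(\alpha h_q)$ tends to

$$
\Big(\frac{1-\alpha}{e/\pi-\alpha}\Big)^4\qquad\text{for }0\le\alpha<e/\pi,
$$

and to infinity for $e/\pi\le\alpha<1$. At the leading order $q^4$, the effect of the discontinuity reaches only a fraction $e/\pi\approx0.865$ of the way to the touch point.

The proof also gives an inequality between derivatives. Let $C_p$ be the supremum of $|u^{(p-2)}(0)|$ over functions on the half-line with $\|u\|\le1$ and $|u^{(p)}|\le1$. Lemma 4 and (7) give $C_p\ge\tau^2/2\ge2p^2/\pi^2$. Equations (4) and (15) give $C_p\le\|\kappa\|+\|\Pi\|_1\sim\tau^2/2$. Thus $C_p\sim2p^2/\pi^2$.

When both constraints use the supremum norm, the order $p^2$ follows from the bounds of Matorin [10] and Stechkin [11], whose constants differ. When both use the $L^2$ norm, Kalyabin [12] found the exact constants. The exponentials $e^{z_jt}$ come from that problem, and (15) with $d=0$ is the corresponding smoothing spline kernel (compare [13]). Lemmas 4 and 5 show that these exponentials remain asymptotically extremal under a pointwise bound on $u^{(p)}$.

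## §6. Comparison with the interior

The interior EASE of [1] is $E_q(1)\sim q^2/e^4$. We now show that the interior minimax error stays bounded.

We use the classical result of Krein [14] that underlies the Bohr–Favard inequality: there is a real $\Pi\in L^1(\mathbb R)$ with $\|\Pi\|_1=\pi^2/8$ such that

$$
\hat\Pi(\omega)=\int\Pi(t)e^{-i\omega t}dt=-\omega^{-2}\qquad\text{for }|\omega|\ge1 .
$$

The matching test function is the Euler spline, as in Kolmogorov's inequality.

**Theorem 3.** *For the interior class and every $q\ge0$,*

$$
R_q^{\rm int}\le\frac{\pi^4}{64}+\frac2{2q+1}.
$$

*As $q\to\infty$, $R_q^{\rm int}\to\pi^4/64$ and $R_q(0)/R_q^{\rm int}\sim(4q/\pi^2)^4$.*

*Proof.* With Krein's function, let $Y=t_+-\Pi$. The Fourier transform of $Y''$ is $1+\omega^2\hat\Pi$. It is supported in $[-1,1]$ and bounded by $1+\pi^2/8$. So $Y$ is smooth, and $\Pi$, $\Pi'$ and all derivatives of $Y''$ are square integrable. Thus $\Pi$ is a Peano kernel at zero, and

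$$
\|\kappa\|^2\le\frac{(1+\pi^2/8)^2}{2\pi}\int_{-1}^1\omega^{2q}d\omega<\frac2{2q+1}.
$$

Lemma 2 gives the upper bound.

For the lower bound, let $\mathcal E$ be the $2\pi$-periodic function of mean zero with $\mathcal E^{(p)}(t)=-{\rm sgn}\cos t$. Its Fourier series gives $\mathcal E^{(q)}(0)=\pi^2/8$ and $|\mathcal E^{(j)}|\le\pi/2$ for $0\le j\le p$. Put

$$
u(t)=\mathcal E(t)\,\frac{\sin(t/p^2)}{t/p^2}.
$$

The $j$th derivative of the second factor is at most $p^{-2j}$ in absolute value. Since $(1+p^{-2})^p-1=O(1/p)$, Leibniz's rule gives $|u^{(p)}|\le1+O(1/p)$ and $u^{(q)}(0)=\pi^2/8+O(1/p)$. Also $\|u\|^2=O(p^2)$.

Divide $u$ by this bound on $|u^{(p)}|$, and apply (5) with $\lambda^{2p+1}=p^{-3}$. Then $\lambda\to1$ and $\sigma\to0$, so Lemma 3 gives $\liminf R_q^{\rm int}\ge\pi^4/64$. The last assertion follows from Theorem 2. ∎

## §7. Summary

We have compared the boundary kernels of order $(q,q+2)$ with all estimates of the $q$th derivative of a Gaussian log-spectrum, under a bound on the $(q+2)$th derivative. At a known discontinuity, the possible reduction in asymptotic worst-case error is less than $(\pi/e)^4$ for every $q$. Truncations of the Butterworth kernels (15) approach this factor as $q\to\infty$.

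The possible gain is unbounded in $q$ in the outer part of the boundary region and in the interior. For large $q$, the factor $4(q+1)^2$ therefore understates the cost of a discontinuity, and the minimax cost is asymptotic to $(4q/\pi^2)^4$. We have not determined $R_q(0)$ exactly for any fixed $q$, and at small $q$ the possible gain may be well below $(\pi/e)^4$.

## References

1. Sidorenko, A., and K. S. Riedel, Adaptive kernel estimation of the spectral density with boundary kernel analysis, in *Approximation Theory VIII*, World Scientific, 1995; arXiv:1803.03906.
2. Sidorenko, A., and K. S. Riedel, Optimal boundary kernels and weightings for local polynomial regression, arXiv:1803.06044.
3. Riedel, K. S., and A. Sidorenko, Adaptive smoothing of the log-spectrum with multiple tapering, arXiv:1803.03995.
4. Cheng, M.-Y., J. Fan, and J. S. Marron, On automatic boundary corrections, *Annals of Statistics* **25** (1997), 1691–1708.
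5. Gao, W. Y., Minimax linear estimation at a boundary point, *J. Multivariate Analysis* **165** (2018), 262–269.
6. Armstrong, T. B., and M. Kolesár, Simple and honest confidence intervals in nonparametric regression, *Quantitative Economics* **11** (2020), 1–39.
7. Donoho, D. L., and R. C. Liu, Geometrizing rates of convergence, III, *Annals of Statistics* **19** (1991), 668–701.
8. Ibragimov, I. A., and R. Z. Khas'minskii, On nonparametric estimation of the value of a linear functional in Gaussian white noise, *Theory Probab. Appl.* **29** (1985), 18–32.
9. Butterworth, S., On the theory of filter amplifiers, *Experimental Wireless and the Wireless Engineer* **7** (1930), 536–541.
10. Matorin, A. P., On inequalities between the maxima of the absolute values of a function and its derivatives on a half-line, *Ukrain. Mat. Zh.* **7** (1955), 262–266.
11. Stechkin, S. B., Inequalities between the upper bounds of the derivatives of an arbitrary function on the half-line, *Mat. Zametki* **1** (1967), 665–674.
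12. Kalyabin, G. A., Sharp constants in inequalities for intermediate derivatives (the Gabushin case), *Funct. Anal. Appl.* **38** (2004), 184–191.
13. Messer, K., and L. Goldstein, A new class of kernels for nonparametric curve estimation, *Annals of Statistics* **21** (1993), 179–195.
14. Krein, M. G., On the best approximation of continuous differentiable functions on the whole real axis, *Dokl. Akad. Nauk SSSR* **18** (1938). See also N. I. Achieser, *Theory of Approximation*, Ungar, 1956, Chapter V.
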